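# Distribution-free limits of covariance estimation by model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent copies of a centred process at fixed points, and consider $M$ estimators of its covariance matrix $\Sigma$, each obtained by projecting the data on a linear model. The benchmark is the smallest quadratic Frobenius risk among them, plus $\rho(\Sigma)^2/N$, where $\rho$ is the spectral norm. We ask within which factor this benchmark can be matched for every law with finite fourth moments. In the worst case over the number of points and over the models, the factor is $\min\{N,(\log M)^{1/2+o(1)}\}$, up to absolute constants. The lower bound is built from Reed–Muller codes. It holds for every estimator, even one that is given the variance term of each model. The upper bound, $C\min\{N,\sqrt{\log M}\}$, holds for every collection of models and requires no bound on the kurtosis. It comes from a minimax argument and does not give an efficient algorithm.

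**Keywords:** Covariance estimation, Model selection, Lower bound, Oracle inequality, Reed–Muller code.
**Subject Class. MSC-2020:** 62G05, 62C20, 62H12.

## 1 Introduction

The covariance of a random process is often estimated after expanding the trajectories on a finite set of functions, and the quality of the result depends on the set used. Bigot, Biscay, Loubes and Muñiz [BBLM10] treated this choice as a model selection problem, assuming nothing about the process beyond moments. We determine, up to a factor of lower order, how the best oracle inequality at this level of generality depends on the number of models.

Let $X$ be a centred real process with finite fourth moments, and fix points $t_1,\dots,t_n$. The data are independent copies $x_1,\dots,x_N$ of $x=(X(t_1),\dots,X(t_n))^T$. Write $\Sigma=\mathbb E\,xx^T$ and $S=N^{-1}\sum_i x_ix_i^T$. A model $m$ is a finite set of functions, and $\Pi_m$ is the orthogonal projector onto the span of their vectors of values. The least squares estimator of [BBLM10] and its Frobenius risk are
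$$\widehat\Sigma_m=\Pi_mS\Pi_m,\qquad R_m=\mathbb E\|\widehat\Sigma_m-\Sigma\|^2 .$$
Given a collection $\mathcal M$ of $M$ models, we look for the smallest $K$ such that some estimator satisfies, for every law,
$$\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le K\Big(\min_{m\in\mathcal M}R_m+\frac{\rho(\Sigma)^2}{N}\Big).\tag{1.1}$$
The remainder depends neither on $n$ nor on higher moments. Without a remainder no finite $K$ exists in general (Proposition 2.2).

Let $K(M,N)$ be the worst value of this constant over all $n$ and all collections of at most $M$ models. We prove that, for all $N$ and all large $M$,
$$c\min\Big\{N,\ \sqrt{\log M}\;e^{-C\sqrt{\log\log M}}\Big\}\le K(M,N)\le C\min\big\{N,\sqrt{\log M}\big\}.\tag{1.2}$$
Thus the cost of selection is unbounded in $M$, however large $N$ is. Yet it is only about the square root of the cost $\log M$ known in Gaussian regression [FG94]. The square root appears because a covariance is learned from *pairs* of observations, and $k$ observations form about $k^2$ pairs.

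The oracle inequality of [BBLM10] follows Baraud [Bar00]. For the quadratic risk it requires moments of $x$ of order above eight, and a penalty that depends on the law. Its remainder is a sum over the models, multiplied by a moment of the whole vector $x$. Biscay, Lescornel and Loubes [BLL12] made the penalty data driven, with a remainder of the same kind. Lescornel, Loubes and Chabriac [LLC14] obtained a remainder free of $M$, but proportional to the risk of $S$ itself. For bounded coordinates, Boileau, Hejazi, van der Laan and Dudoit [BHLD21] analysed cross-validation, with a remainder of order $n^2\log M/N$. Median-of-means selection, developed by Lerasle and Oliveira [LO11], can be adapted to give (1.1) with $K$ of order $\log M$; see (5.4). We know of no earlier lower bound that grows with $M$ for this distribution-free problem, and of no upper bound of order $\sqrt{\log M}$.

Our construction is related to Blom's key distribution scheme [Blo85, BDH+93], in which any two shares have a part in common while many shares leave the secret undetermined. Restrictions of a polynomial to subspaces that meet in lines also appear in low-degree testing [RS97]. What we need in addition is that a share, seen as a Euclidean vector, have a covariance of small Frobenius norm. The upper bound uses the conditioning argument known as pinning or correlation rounding [Mon08, RT12]. We apply it to simulated observations, so as to compress the index of the unknown model step by step.

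Section 2 sets up the problem. Section 3 states the two main theorems, and Section 4 states the tools for the upper bound. All proofs are in the Appendix.

## 2 Model selection without distributional assumptions

### 2.1 Notations and preliminary definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean structure on vectors and the Frobenius structure on matrices. The letters $c,C$ denote positive absolute constants that may change from line to line. Entropy and mutual information, in natural units, are $H$ and $I$. We identify a model with the range of its projector, which may be any nonzero subspace of $\mathbb R^n$.

For a law $P$ with finite fourth moments, let $\Sigma=\mathbb E\,xx^T$ and
$$b_m=\|\Sigma-\Pi_m\Sigma\Pi_m\|^2,\qquad w_m=\mathbb E\|\Pi_mx\|^4,\qquad v_m=w_m-\|\Pi_m\Sigma\Pi_m\|^2 .$$
Then $R_m=b_m+v_m/N$. In the notation of [BBLM10], $v_m=\mathrm{Tr}((\Pi_m\otimes\Pi_m)\Phi)$, where $\Phi$ is the covariance of $\mathrm{vec}(xx^T)$. Put
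$$R^*(P)=\min_m R_m+\frac{\rho(\Sigma)^2}{N},\qquad r_N(P)=\min_m\Big(b_m+\frac{w_m}{N}\Big).$$

**Lemma 2.1.** *We have $r_N(P)\le\frac32R^*(P)$ and $\|\Sigma\|^2\le Nr_N(P)$.*

We say that $P$ has *level* $r$ if $r_N(P)\le r$. In that case choose $m$ with $b_m+w_m/N\le r$, and set $y=\Pi_mx$, $z=x-y$, $\Sigma^y=\mathbb E\,yy^T$ and $\Sigma^z=\mathbb E\,zz^T$. Since $\Sigma^z$ is a block of $\Sigma-\Sigma^y$,
$$\mathbb E\|y\|^4\le Nr,\qquad \|\Sigma^z\|\le\|\Sigma-\Sigma^y\|\le\sqrt r,\qquad\langle\Sigma^y,\Sigma^z\rangle=0.\tag{2.1}$$
These definitions do not require $P$ to be centred, and in Section 4 it need not be.

### 2.2 Model

The constant under study is
$$K(M,N)=\sup_{n}\ \sup_{|\mathcal M|\le M}\ \inf_{\widetilde\Sigma}\ \sup_P\ \frac{\mathbb E_P\|\widetilde\Sigma-\Sigma\|^2}{R^*(P)},$$
where $P$ ranges over the centred laws on $\mathbb R^n$ with finite fourth moments and $\Sigma\ne0$.

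The penalized estimator of [BBLM10] minimizes $\|S-\widehat\Sigma_m\|^2+(1+\theta)v_m/N$ over $m$, for a given $\theta>0$. It therefore uses the numbers $v_m$, which depend on $P$. To cover it, let $K_{\rm pen}(M,N)\le K(M,N)$ be the same constant when $\widetilde\Sigma$ may also depend on $(v_m)_{m\in\mathcal M}$.

The next proposition shows that (1.1) needs a remainder, and that the penalized estimator does not satisfy (1.1).

**Proposition 2.2.** *Fix $N\ge1$.*

*i) For every $K>0$ there are two models in $\mathbb R^2$ such that no estimator, even one given $(v_m)$, satisfies $\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le K\min_mR_m$ for all centred bounded laws.*

*ii) For every $\theta>0$ and $K>0$ there are two nested models and a centred bounded law for which the penalized estimator violates (1.1).*

## 3 Optimal oracle inequalities for covariance estimation

### 3.1 Lower bound

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For all integers $N\ge k\ge1$ there exist $n$, a collection $\mathcal M$ of $M$ two-dimensional models in $\mathbb R^n$ with*
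$$\log M\le k^2\exp\big(C_0\sqrt{\log 2k}\big),$$
*and centred, finitely supported laws $(P_f)_{f\in\mathcal M}$ with covariances $\Sigma_f$, such that:*

*i) $v_m$ takes the same value for all models $m$ and all laws $P_f$;*

*ii) every estimator, possibly randomized, satisfies*
$$\max_f\frac{\mathbb E_f\|\widetilde\Sigma-\Sigma_f\|^2}{R^*(P_f)}\ge\frac{k}{192}.$$

The models are indexed by polynomials over a finite field. A typical nonzero observation is the graph of the unknown polynomial over a random affine subspace of about half the dimension. Two such subspaces usually meet in a line, and this makes $\Sigma_f$ nearly of rank one. A dimension count shows that $k$ of them do not determine the polynomial.

**Remark.** The remainder in [BBLM10] has the form $\Delta\,\delta_{\sup}^2/N$, with $\delta^2_{\sup}=\max_m v_m/\mathrm{Tr}\,\Pi_m$. By (5.2) and (5.3) below, a risk bound $K\min_mR_m+\Delta\,\delta^2_{\sup}/N$ valid on the family $(P_f)$ forces $4K+\Delta\ge k/32$. So no procedure can make both $K$ and $\Delta$ independent of the collection.

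### 3.2 Main result

The lower bound is nearly attained by a rule that selects one of the estimators $\widehat\Sigma_m$ and knows nothing about the law.

**Theorem 3.2.** *For all $n,N\ge1$ and every collection of $M\ge2$ models, there is a selection rule $\widehat m$, depending only on the data and the projectors, such that every centred law with finite fourth moments satisfies*
$$\mathbb E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\le C\min\big\{N,\sqrt{\log M}\big\}\Big(\min_{m\in\mathcal M}R_m+\frac{\rho(\Sigma)^2}{N}\Big).$$

**Corollary 3.3.** *There is an absolute $M_0$ such that (1.2) holds for all $M\ge M_0$ and $N\ge1$, both for $K$ and for $K_{\rm pen}$. In particular,*
$$\sup_N K(M,N)=(\log M)^{1/2+o(1)}\qquad\text{as }M\to\infty .$$

By Lemma 2.1, the zero estimator achieves the factor $3N/2$. Theorem 3.2 improves on this order whenever $\log M=o(N^2)$. Theorem 3.1 shows that for some collections with $\log M\le N^{2+o(1)}$, no estimator does.

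**Remark.** The square root depends on the special form $\Pi_mS\Pi_m$. It cannot come from an argument valid for arbitrary linear spaces of matrices. Let $M\ge3$, $N\ge\log M$, $E_j=e_0e_j^T+e_je_0^T$ and $\tau^2=\log M/(10N)$. Consider the Gaussian laws with covariances $\mathrm{Id}+\tau E_j$, $1\le j\le M$. Under the $j$-th law, the projection of $S$ on the span of $\mathrm{Id}$ and $E_j$ has risk at most $C/N$. Each law is within Kullback divergence $\tau^2$ of the standard Gaussian, and the covariances are $2\tau$ apart. By Fano's lemma every estimator has maximal risk at least $c\log M/N$.

**Remark.** In $K_{\rm pen}$ the estimator receives the numbers $v_m$ but not the whole matrix $\Phi$, which would make the problem trivial. Indeed, the fourth moments cancel in
$$\Phi_{il,kj}-\Phi_{ij,kl}=\Sigma_{ij}\Sigma_{kl}-\Sigma_{il}\Sigma_{kj}.$$
So $\Phi$ determines the adjugate $B$ of $G^T\Sigma G$ for every $n\times3$ matrix $G$. If $\Sigma$ has rank at least three, then $B$ is invertible for a dense set of $G$, and $G^T\Sigma G=\sqrt{\det B}\,B^{-1}$. Hence $\Phi$ determines $\Sigma$. This is the algebra behind the Beez–Killing rigidity theorem for hypersurfaces.

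**Remark.** We do not know whether the factor $e^{-C\sqrt{\log\log M}}$ in (1.2) can be removed. The laws of Theorem 3.1 have $n>M$ and their kurtosis is not bounded, so smaller constants may be attainable under further assumptions.

## 4 Selection by compression of the model index

In this section $L=2+\log M$, and a *batch* is a set of $N$ independent observations. The estimators may use a bounded number of batches. Levels always refer to the batch size $N$.

### 4.1 Oracle inequalities at known and unknown level

**Proposition 4.1.** *Assume $N\ge\sqrt L$. For each $r>0$ there is an estimator $\check\Sigma_r$, using seven batches, such that $\mathbb E\|\check\Sigma_r-\Sigma\|^2\le C\sqrt L\,r$ for every law of level $r$.*

**Proposition 4.2.** *Assume $N\ge\sqrt L$. There is an estimator $\check\Sigma$, using eleven batches, such that $\mathbb E\|\check\Sigma-\Sigma\|^2\le C\sqrt L\,r_N(P)$ for every law with finite fourth moments and $r_N(P)>0$.*

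### 4.2 Deviation and information bounds

A level controls only the fourth moment of $\Pi_mx$ for one unknown $m$. It nevertheless controls the error of the empirical covariance, in mean, along every fixed direction.

**Lemma 4.3.** *Let $P$ have level $r$, and let $S_\ell$ be the empirical covariance of $\ell\le N$ observations. For every symmetric $u$ with $\|u\|\le1$,*
$$\mathbb E|\langle u,S_\ell-\Sigma\rangle|\le7\sqrt{rN/\ell}.$$

Combining this with medians of means and the minimum distance rule of Yatracos [Yat85] gives selection at logarithmic cost.

**Lemma 4.4.** *Given symmetric matrices $A_1,\dots,A_k$ and one batch, one can construct an estimator $A$, not depending on $r$, such that for every law of level $r$*
$$\|A-\Sigma\|\le3\min_i\|A_i-\Sigma\|+\xi,$$
*where $\xi\ge0$ and $\mathbb E\,\xi^4\le C(r\log2k)^2$.*

The main step is Bayesian. Let $\omega$ be a random variable with finitely many values. To each value is attached a law $P_\omega$ of level $r$ on a fixed finite set, its second moment matrix $\Sigma_\omega$, and a model $m(\omega)$ as in (2.1). Given $\omega$, the observations are i.i.d. with law $P_\omega$.

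A *state* is a pair $(Y,U)$. Here $Y$ is the list of observations used so far, and $U$ is an auxiliary variable with finitely many values. We require that, given $(\omega,Y,U)$, the unused observations be i.i.d. with law $P_\omega$. One may think of $U$ as a hint about $\omega$. The error of the state is
$$V(Y,U)=\mathbb E\big\|\Sigma_\omega-\mathbb E[\Sigma_\omega\mid Y,U]\big\|^2 .$$

**Proposition 4.5.** *Let $(Y,U)$ be a state with $I(U;\omega\mid Y)\le\Lambda$, and let $k\ge1$. There is a state $(Y',U')$, where $Y'$ extends $Y$ by at most $k$ observations, such that $I(U';\omega\mid Y')\le\Lambda/16$ and*
$$\sqrt{V(Y',U')}\le\sqrt{V(Y,U)}+6\sqrt r+6\sqrt r\,\big(N\sqrt\Lambda/k\big)^{1/2}.$$

Starting from the hint $U=m(\omega)$, we will apply this proposition until the hint carries almost no information.

## 5 Appendix

### 5.1 Proofs of the preliminary results

**Proof of Lemma 2.1.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Pi_m\Sigma\Pi_m$. By Jensen's inequality $w_m\ge(\sum_j\mu_j)^2$, so
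$$v_m\ge2\mu_1\sum_{j\ge2}\mu_j\ge2\sum_{j\ge2}\mu_j^2 .$$
Hence $w_m=v_m+\sum_j\mu_j^2\le\frac32v_m+\rho(\Sigma)^2$, which gives the first claim. The second follows from $\|\Sigma\|^2=b_m+\sum_j\mu_j^2\le b_m+w_m$. ∎

**Proof of Proposition 2.2.** i) Let $\tau=1/(4\sqrt N)$ and $0<\eta\le1$. Under $P_\pm$, let $x=\varepsilon(1,\eta\zeta)^T$. Here $\varepsilon$ is a uniform sign and $\zeta$ is an independent sign with mean $\pm\tau$. The models are the lines spanned by $a_\pm=(1,\pm\eta\tau)^T$.

We have $\Sigma_\pm=a_\pm a_\pm^T+\eta^2(1-\tau^2)e_2e_2^T$, so one model has $b_m\le\eta^4$. For both models and both laws,
$$v_m=\frac{4\eta^4\tau^2(1-\tau^2)}{(1+\eta^2\tau^2)^2}\le\eta^4 .$$
Thus $\min_mR_m\le2\eta^4$, and the $v_m$ do not distinguish the two laws.

The Kullback divergence between the two samples is at most $3N\tau^2=3/16$, so their total variation distance is below $1/2$. Also $\|\Sigma_+-\Sigma_-\|^2=\eta^2/(2N)$. Every estimator therefore has risk at least $\eta^2/(16N)$ under one of the laws. Let $\eta\to0$.

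ii) Take the models $\mathbb Re_1$ and $\mathbb R^n$, with $n\ge2$, and let $p=1/(2(1+\theta)N)$. With probability $p$ let $x$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$, and otherwise let $x=0$. Then $\Sigma=(p/n)\mathrm{Id}$, and the first model shows that $R^*(P)\to0$ as $n\to\infty$.

With probability at least $p/2$, we have $x_1=\pm e_j$ for some $j\ge2$. On this event the criterion of the first model is at least $1/N^2$, and that of the second is at most $(1+\theta)p/N=1/(2N^2)$. The second model is selected, and the loss is at least $(1/N-p/n)^2\ge1/(4N^2)$. The risk is thus bounded below independently of $n$. ∎

### 5.2 Proofs of the main results

**Proof of Theorem 3.1.**

*Step 1: the code.* Let $t\ge2$ be the smallest integer with $2^{t(t-1)}\ge2k$. Put
$$d=2t-1,\qquad s=2^t,\qquad D=2ts,$$
and choose a prime $q$ between $\max(k,2D)$ and twice that number. Let $\mathcal F$ be the space of polynomials over $\mathbb F_q$ in $d$ variables of total degree at most $D$. Let $M=|\mathcal F|$. Since $\dim\mathcal F=\binom{D+d}{d}$,
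$$\frac{\dim\mathcal F}{\binom{D+t}{t}}=\prod_{j=t+1}^{d}\frac{D+j}{j}\ge s^{t-1}\ge2k.\tag{5.1}$$

By minimality, $(t-1)(t-2)<\log_2(2k)$, so $t\le2+\sqrt{\log_2(2k)}$. Using $D/d\le4s/3$ and $t(2t-1)=2(t-1)(t-2)+5t-4$, we get
$$\dim\mathcal F\le\big(e(1+D/d)\big)^d\le(5s)^{2t-1}\le800^{\,t}k^2 .$$
Moreover $\log q\le Ct^2$. Hence $\log M=\dim\mathcal F\cdot\log q$ satisfies the stated bound.

*Step 2: the models.* Let $\mathbb R^n$ have an orthonormal basis made of vectors $e_{a,c}$, for $(a,c)\in\mathbb F_q^d\times\mathbb F_q$, and $e'_g$, for $g\in\mathcal F$. Define the unit vectors
$$u_f=q^{-d/2}\sum_{a\in\mathbb F_q^d}e_{a,f(a)},\qquad f\in\mathcal F.$$
Model $f$ is the span of $u_f$ and $e'_f$. By the Schwartz–Zippel lemma [Sch80], a nonzero polynomial of degree at most $D$ vanishes on at most a fraction $D/q$ of $\mathbb F_q^d$. Thus $\langle u_f,u_g\rangle\le D/q\le1/2$ for $f\ne g$.

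Let $W$ be a uniformly random affine subspace of $\mathbb F_q^d$ of dimension $t$, and set
$$\psi_f=q^{-1/2}\sum_{a\in W}e_{a,f(a)}.$$
Each point lies in $W$ with probability $p=q^{1-t}$, which gives $\mathbb E\psi_f=u_f$. The number $\langle u_g,\psi_f\rangle$ is the fraction of $W$ on which $f=g$. It lies in $[0,1]$ and equals $1$ when $g=f$.

The affine group is doubly transitive and $|W|$ is constant. The covariance of the indicator vector of $W$ is therefore $\gamma(\mathrm{Id}-q^{-d}\mathbf 1\mathbf 1^T)$, with $\gamma=p(1-p)/(1-q^{-d})\le p$. So the covariance $C_f$ of $\psi_f$ satisfies
$$C_fu_f=0,\qquad\|C_f\|^2\le q^{-2}p^2q^d=1/q .$$

*Step 3: the laws.* Put $\alpha=k/(2N)$ and $\eta=\alpha/(2q)$. Under $P_f$, with a uniform random sign,

- $x=\pm\psi_f$ with probability $\alpha$;
- $x=\pm\tau_{f,g}\,e'_g$ with probability $\beta=\eta/M$, for each $g\in\mathcal F$;
- $x=0$ otherwise.

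The observations of the second type serve only to equalize the $v_g$. Since $\langle u_g,x\rangle\langle e_g',x\rangle=0$ almost surely,
$$v_g=\mathrm{Var}\big(\langle u_g,x\rangle^2\big)+\beta(1-\beta)\tau_{f,g}^4 .$$
The first term is at most $\alpha$ and does not depend on the $\tau_{f,g}$. Choose $\tau_{f,g}\ge0$ so that $v_g=\alpha$. This proves i), and it gives $\tau_{f,g}^4\le2\alpha/\beta$.

We now have $\Sigma_f=\alpha u_fu_f^T+\alpha C_f+T_f$, where $T_f=\beta\sum_g\tau_{f,g}^2e'_ge_g'^T$. The three terms are orthogonal, and $\|T_f\|^2\le2\alpha\beta M=\alpha^2/q$. Hence, under $P_f$,
$$b_f\le\frac{2\alpha^2}{k},\qquad\frac{v_f}{N}=\frac{2\alpha^2}{k},\qquad\frac{\rho(\Sigma_f)^2}{N}\le\frac{2\alpha^2}{k}.\tag{5.2}$$
In particular $R^*(P_f)\le6\alpha^2/k$.

The covariances are well separated. We have $u_f^T\Sigma_fu_f=\alpha$, whereas for $g\ne f$
$$u_f^T\Sigma_gu_f=\alpha\,\mathbb E\langle u_f,\psi_g\rangle^2\le\alpha\langle u_f,u_g\rangle\le\alpha/2 .$$
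So $\|\Sigma_f-\Sigma_g\|\ge\alpha/2$.

*Step 4: the polynomial is not determined.* Generate the samples for all $f$ from one source of randomness $Z$. It specifies the type and sign of each observation, the subspaces $W$, the indices $g$, and any randomization of the estimator. Let $\mathcal A$ be the event that fewer than $2k$ observations are of the first type and none is of the second. The expected numbers of the two types are $k/2$ and $k/(4q)\le1/4$. Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$.

Vanishing on one subspace $W$ imposes at most $\binom{D+t}{t}$ linear conditions on $\mathcal F$. By (5.1), on $\mathcal A$ there is a nonzero $h=h(Z)\in\mathcal F$ that vanishes on all the subspaces drawn. For every $f$, the polynomials $f$ and $f+h$ then produce the same sample, and so the same value of $\widetilde\Sigma$. For this value,
$$\|\widetilde\Sigma-\Sigma_f\|^2+\|\widetilde\Sigma-\Sigma_{f+h}\|^2\ge\tfrac12\|\Sigma_f-\Sigma_{f+h}\|^2\ge\alpha^2/8 .$$
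The map $f\mapsto f+h$ is a bijection of $\mathcal F$. Averaging over $f$ and then over $Z$ gives
$$\frac1M\sum_f\mathbb E_f\|\widetilde\Sigma-\Sigma_f\|^2\ge\mathbb P(\mathcal A)\frac{\alpha^2}{16}\ge\frac{\alpha^2}{32}.\tag{5.3}$$
Together with (5.2), this proves ii). ∎

**A pilot estimator.** The next two proofs use the following construction. Compute the empirical covariance $S^{(1)}$ of a first batch, and put $A_m=\Pi_mS^{(1)}\Pi_m$ and $\delta_0=\min_m\|A_m-\Sigma\|$. Apply Lemma 4.4 to the matrices $A_m$ with a second batch. The resulting estimator $A$ satisfies, for every law of level $r$,
$$\|A-\Sigma\|\le3\delta_0+\xi,\qquad\mathbb E\,\delta_0^2\le r,\qquad\mathbb E\,\xi^4\le CL^2r^2.\tag{5.4}$$

**Proof of Proposition 4.1.**

*Step 1: reduction to a finite set.* By Lemma 2.1, a law of level $r$ has $\mathbb E\|x\|^2\le\sqrt n\,\|\Sigma\|\le\sqrt{nNr}$. The set $\mathcal O=\{\|x\|^2>N\sqrt{nNr}\}$ therefore has probability at most $1/N$. We have $xx^T\preceq2yy^T+2zz^T$, and the Frobenius norm is monotone on non-negative definite matrices. So (2.1) gives
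$$\|\mathbb E\,xx^T1_{\mathcal O}\|\le2\,\mathbb E\|y\|^21_{\mathcal O}+2\|\Sigma^z\|\le4\sqrt r .$$

Choose a measurable map $Q$ with finite range, equal to $0$ on $\mathcal O$, such that $\|Q(x)Q(x)^T-xx^T\|\le\sqrt r$ outside $\mathcal O$. It depends only on $n$, $N$ and $r$. The second moment matrix of $Q(x)$ is within $5\sqrt r$ of $\Sigma$, and $\|\Pi_mQ(x)\|^2\le\|\Pi_mx\|^2+\sqrt r$. Hence the law of $Q(x)$ has level $40r$. It thus suffices to prove the proposition for laws on a fixed finite set.

*Step 2: reduction to a prior.* On a finite set, the estimators with values in the ball of radius $\sqrt{Nr}$ form a compact convex set. Each risk is a continuous convex function on this set. We use the minimax theorem [Fan53] in the following form. If every finite convex combination of a family of continuous convex functions on a compact convex set has minimum at most $a$, then at some point all the functions are at most $a$.

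Posterior means lie in the ball, by Lemma 2.1. It is therefore enough to bound the Bayes risk by $C\sqrt L\,r$ for each finitely supported prior on the laws of level $r$. This is the setting of Proposition 4.5.

*Step 3: compression.* Let $Y_0$ consist of the two batches used for the pilot estimator, and let $U_0=m(\omega)$. Then $I(U_0;\omega\mid Y_0)\le\log M\le L$. Also $V(Y_0,U_0)\le\mathbb E\|A_{m(\omega)}-\Sigma_\omega\|^2\le r$.

Let $s_*=\lceil\frac54\log_2L\rceil$. For $s=0,\dots,s_*-1$, apply Proposition 4.5 with $\Lambda=16^{-s}L$ and $k=\lceil2^{-s}N\rceil$. Since $s_*\le3\sqrt L\le3N$, this takes at most $2N+s_*\le5N$ further observations. At step $s$ we have $N\sqrt\Lambda/k\le2^{-s}\sqrt L$. The final state $(Y,U)$ therefore satisfies $I(U;\omega\mid Y)\le L^{-4}$ and
$$\sqrt{V(Y,U)}\le\sqrt r\Big(1+6s_*+6L^{1/4}\sum_{s\ge0}2^{-s/2}\Big)\le CL^{1/4}\sqrt r .$$

*Step 4: removing the hint.* Write $\Gamma(Y,U)=\mathbb E[\Sigma_\omega\mid Y,U]$. Draw $\widetilde U$ from the conditional law of $U$ given $Y$, independently of $\omega$ given $Y$. By Pinsker's inequality, the laws of $(\omega,Y,U)$ and $(\omega,Y,\widetilde U)$ are within $L^{-2}$ in total variation.

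Let $\mathsf p$ be the projection onto the ball with centre $A$ and radius $L\sqrt r$. This map depends only on $Y$, is $1$-Lipschitz, and has a range of diameter $2L\sqrt r$. Hence
$$\mathbb E\|\mathsf p(\Gamma(Y,\widetilde U))-\mathsf p(\Sigma_\omega)\|^2\le V(Y,U)+4L^2r\cdot L^{-2}.$$
By (5.4),
$$\|\mathsf p(\Sigma_\omega)-\Sigma_\omega\|=\big(\|A-\Sigma_\omega\|-L\sqrt r\big)_+\le3\delta_0+\xi\,1_{\{\xi>L\sqrt r\}}.$$
The mean square of the right side is at most $18r+2\,\mathbb E\xi^4/(L^2r)\le Cr$.

So the randomized estimator $\mathsf p(\Gamma(Y,\widetilde U))$, which uses only the data, has average risk at most $C\sqrt L\,r$. The Bayes risk is no larger. ∎

**Proof of Proposition 4.2.** Two batches give the pilot estimator $A$ and the matrices $A_m$. A third gives an empirical covariance $S'$. Let $u_m=(A-A_m)/\|A-A_m\|$, with $0/0=0$, and set
$$\widehat\delta=\max_m|\langle u_m,A-S'\rangle|.$$
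Seven more batches give the estimators $\check\Sigma_{r'}$ of Proposition 4.1, for all $r'\in2^{\mathbb Z}$. Form the list consisting of $A$ and of those $\check\Sigma_{r'}$ with
$$\widehat\delta^{\,2}/(M^2L^4)\le r'\le\widehat\delta^{\,2}.$$
It has at most $CL$ elements. Apply Lemma 4.4 to this list with the last batch, and call the result $\check\Sigma$.

Let $r\in2^{\mathbb Z}$ satisfy $r_N(P)\le r<2r_N(P)$, and put $\delta=\|A-\Sigma\|$. By (5.4), $\mathbb E\delta^2\le CLr$. The list contains $\check\Sigma_r$ outside the events
$$\mathcal E_1=\{\widehat\delta<\sqrt r\},\qquad\mathcal E_2=\{\widehat\delta>ML^2\sqrt r\}.$$
Lemma 4.4 and Proposition 4.1 therefore give
$$\mathbb E\|\check\Sigma-\Sigma\|^2\le C\sqrt L\,r+18\,\mathbb E\,\delta^21_{\mathcal E_1}+18\,\mathbb E\,\delta^21_{\mathcal E_2}.$$

For $\mathcal E_1$, let $m_0$ attain $\delta_0$, and put $Z=|\langle u_{m_0},S'-\Sigma\rangle|$. Then
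$$\widehat\delta\ge\|A-A_{m_0}\|-\delta_0-Z\ge\delta-2\delta_0-Z .$$
By Lemma 4.3, the conditional mean of $Z$ given the first two batches is at most $7\sqrt r$. Thus
$$\mathbb E\,\delta^21_{\mathcal E_1}\le\mathbb E\big[\delta(\sqrt r+2\delta_0+Z)\big]\le10\sqrt{r\,\mathbb E\delta^2}\le C\sqrt L\,r .$$

For $\mathcal E_2$, Lemma 4.3 gives $\mathbb E\widehat\delta\le\mathbb E\delta+7M\sqrt r\le CM\sqrt r$. Hence $\mathbb P(\mathcal E_2)\le C/L^2$, and (5.4) yields
$$\mathbb E\,\delta^21_{\mathcal E_2}\le18r+2\sqrt{\mathbb E\xi^4\;\mathbb P(\mathcal E_2)}\le Cr .\qquad∎$$

**Proof of Theorem 3.2.** If $\Sigma=0$, every $\widehat\Sigma_m$ vanishes and there is nothing to prove. Otherwise $r_N(P)>0$. Put $N'=\lfloor N/11\rfloor$.

If $N'<\sqrt L$, then $N\le22\sqrt L$. In this case take $\check\Sigma=0$, whose loss is at most $Nr_N(P)$. If $N'\ge\sqrt L$, take the estimator of Proposition 4.2 with batch size $N'$, and note that $r_{N'}(P)\le22\,r_N(P)$. In both cases Lemma 2.1 gives
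$$\mathbb E\|\check\Sigma-\Sigma\|^2\le C\min\{N,\sqrt{\log M}\}\,R^*(P).$$

Let $\widehat m$ minimize $\|\widehat\Sigma_m-\check\Sigma\|$, where the $\widehat\Sigma_m$ are computed from the whole sample. For every $m$,
$$\|\widehat\Sigma_{\widehat m}-\Sigma\|\le2\|\check\Sigma-\Sigma\|+\|\widehat\Sigma_m-\Sigma\| .$$
Square, take expectations, and minimize over $m$. ∎

**Proof of Corollary 3.3.** The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.1 with
$$k=\min\Big\{N,\ \big\lfloor\sqrt{\log M}\;e^{-\frac12C_0\sqrt{\log\log M}}\big\rfloor\Big\}.$$
For large $M$ we have $2\le2k\le\log M$, so the collection has at most $M$ models. By Theorem 3.1 i), an estimator that depends on $(v_m)$ acts on the family $(P_f)$ as an ordinary estimator. The bound therefore holds for $K_{\rm pen}$. ∎

### 5.3 Proofs of the deviation and information bounds

**Proof of Lemma 4.3.** Write $x^Tux=y^Tuy+z^Tuz+2y^Tuz$. We bound, for each term, the mean absolute deviation of its average over $\ell$ observations.

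The first term has variance at most $\mathbb E\|y\|^4\le Nr$, so it contributes at most $\sqrt{rN/\ell}$.

For the second, let $|u|=(u^2)^{1/2}$. Then $\mathbb E|z^Tuz|\le\langle|u|,\Sigma^z\rangle\le\sqrt r$, so it contributes at most $2\sqrt r$.

For the third, note that $\mathbb E\|uz\|^2=\langle u^2,\Sigma^z\rangle\le\sqrt r$ and $\mathbb E\max_{i\le\ell}\|y_i\|^2\le\sqrt{\ell Nr}$. By symmetrization and the Cauchy–Schwarz inequality, its contribution is at most
$$\frac4\ell\,\mathbb E\Big[\max_{i\le\ell}\|y_i\|\Big(\sum_{i\le\ell}\|uz_i\|^2\Big)^{1/2}\Big]\le\frac4\ell(\ell Nr)^{1/4}(\ell\sqrt r)^{1/2}=4\sqrt r\,(N/\ell)^{1/4}.$$
Adding the three bounds proves the lemma. ∎

**Proof of Lemma 4.4.** Let $B$ be the smallest odd integer with $B\ge10+4\log k$. If $N<B$, take $A=0$ and $\xi=\sqrt{Nr}$, using Lemma 2.1. If all the $A_i$ are equal, take $A=A_1$ and $\xi=0$.

Otherwise form $B$ blocks of $\ell=\lfloor N/B\rfloor\ge N/(2B)$ observations. Let $\mathcal U$ be the set of the matrices $(A_i-A_j)/\|A_i-A_j\|$ with $A_i\ne A_j$. For $u\in\mathcal U$, let $\mu_u$ be the median over the blocks of $\langle u,S_\ell\rangle$. Let $A$ be the $A_i$ that minimizes $\max_{u\in\mathcal U}|\langle u,A_i\rangle-\mu_u|$.

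Put $\zeta=\max_{u\in\mathcal U}|\mu_u-\langle u,\Sigma\rangle|$. For every $i$,
$$\|A-A_i\|\le2\max_{u\in\mathcal U}|\langle u,A_i\rangle-\mu_u|\le2\|A_i-\Sigma\|+2\zeta ,$$
so we may take $\xi=2\zeta$.

Let $\sigma=7\sqrt{2Br}$ and $s\ge4e\sigma$. By Lemma 4.3, a given block deviates by more than $s$ in a given direction with probability at most $\sigma/s$. If a median deviates by more than $s$, so do at least half of the blocks. Hence
$$\mathbb P(\zeta>s)\le k^22^B(\sigma/s)^{B/2}\le(4e\sigma/s)^{B/2}\le(4e\sigma/s)^5 .$$
Integration gives $\mathbb E\zeta^4\le C\sigma^4\le C(r\log2k)^2$. ∎

**Proof of Proposition 4.5.**

*Step 1: a time at which one observation says little about the hint.* Let $x_1,\dots,x_k$ now denote the next unused observations. Given $(Y,\omega)$ they are independent of $U$. The chain rule and the data processing inequality give
$$\sum_{j=0}^{k-1}I(U;x_{j+1}\mid Y,x_1,\dots,x_j)\le I(U;\omega\mid Y)\le\Lambda .$$
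Fix $j$ for which the summand is at most $\Lambda/k$, and put $Y'=(Y,x_1,\dots,x_j)$. Let $\Gamma=\mathbb E[\Sigma_\omega\mid Y',U]$. Then $\mathbb E\|\Sigma_\omega-\Gamma\|^2\le V$, where $V=V(Y,U)$.

*Step 2: a new hint made of simulated observations.* Given $(Y',U)$, and independently of everything else, draw i.i.d. pairs $(\omega_l,x_l^*)$, $l\ge1$. Here $\omega_l$ follows the conditional law of $\omega$ given $(Y',U)$, and $x_l^*$ follows $P_{\omega_l}$. Each triple $(Y',U,x_l^*)$ has the law of $(Y',U,x_{j+1})$. Write $x^*_{\le i}=(x_1^*,\dots,x_i^*)$ and
$$h_i=I(U;x^*_{i+1}\mid Y',x^*_{\le i})=H(x^*_{i+1}\mid Y',x^*_{\le i})-H(x_1^*\mid Y',U).$$
Then $h_0\le\Lambda/k$, and by exchangeability
$$h_i-h_{i+1}=I(x^*_{i+1};x^*_{i+2}\mid Y',x^*_{\le i})\ge0 .$$
These differences sum to at most $h_0$. So there is an $i$ with $0\le i<\lceil k/16\rceil$ and
$$\iota:=I(x^*_{i+1};x^*_{i+2}\mid Y',x^*_{\le i})\le16\Lambda/k^2 .$$

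Set $U'=x^*_{\le i}$. The pair $(Y',U')$ is a state. Given $Y'$, the variables $\omega,U,U'$ form a Markov chain in this order. Therefore
$$I(U';\omega\mid Y')\le I(U';U\mid Y')=h_0+\dots+h_{i-1}\le i\Lambda/k\le\Lambda/16 .$$

*Step 3: the error as a correlation between two observations.* Let $\Gamma'=\mathbb E[\Gamma\mid Y',U']$. Since $\mathbb E[\Sigma_\omega\mid Y',U,U']=\Gamma$, Pythagoras' theorem gives
$$V(Y',U')\le V+\mathsf e,\qquad\mathsf e=\mathbb E\|\Gamma\|^2-\mathbb E\|\Gamma'\|^2 .$$

Write $(\bar\omega,\bar x)$ and $(\tilde\omega,\tilde x)$ for the simulated pairs of index $i+1$ and $i+2$. Let $\nu$ be the probability mass function of $(Y',U',\bar x,\tilde x)$. Let $\nu_0$ be the one obtained by making $\bar x$ and $\tilde x$ independent given $(Y',U')$, with unchanged conditional marginals. The Kullback divergence of $\nu$ from $\nu_0$ is $\iota$.

The function $g=\langle\bar x,\tilde x\rangle^2=\langle\bar x\bar x^T,\tilde x\tilde x^T\rangle$ has mean $\mathbb E\|\Gamma\|^2$ under $\nu$ and mean $\mathbb E\|\Gamma'\|^2$ under $\nu_0$. It is non-negative. With $\phi=(1-\nu_0/\nu)_+\in[0,1]$, we thus have
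$$\mathsf e=\sum g\,(\nu-\nu_0)\le\mathbb E[g\phi],\qquad\mathbb E\phi^2\le4\sum(\sqrt\nu-\sqrt{\nu_0})^2\le4\iota .$$

*Step 4: using the models.* Decompose $\bar x=\bar y+\bar z$ along $m(\bar\omega)$ and $\tilde x=\tilde y+\tilde z$ along $m(\tilde\omega)$. Then
$$g\le4\big(\langle\bar y,\tilde y\rangle^2+\langle\bar z,\tilde z\rangle^2+\langle\bar y,\tilde z\rangle^2+\langle\bar z,\tilde y\rangle^2\big).$$
Given $(\bar\omega,\tilde\omega)$, the two vectors are independent. By (2.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\langle\bar y,\tilde y\rangle^2\phi\big]\le\big(\mathbb E\|\bar y\|^4\|\tilde y\|^4\big)^{1/2}\,2\sqrt\iota\le2Nr\sqrt\iota,$$
and
$$\mathbb E\langle\bar z,\tilde z\rangle^2=\mathbb E\langle\Sigma^z_{\bar\omega},\Sigma^z_{\tilde\omega}\rangle\le r .$$

For the mixed terms we use $\langle\Sigma^y_{\tilde\omega},\Sigma^z_{\tilde\omega}\rangle=0$ and $\mathbb E\|\Sigma_{\bar\omega}-\Sigma_{\tilde\omega}\|^2=2\,\mathbb E\|\Sigma_\omega-\Gamma\|^2\le2V$. They give
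$$\mathbb E\langle\bar y,\tilde z\rangle^2=\mathbb E\langle\Sigma^y_{\bar\omega}-\Sigma^y_{\tilde\omega},\Sigma^z_{\tilde\omega}\rangle\le\sqrt r\,\big(2\sqrt r+\sqrt{2V}\big),$$
and the same bound holds for $\mathbb E\langle\bar z,\tilde y\rangle^2$.

Altogether $\mathsf e\le8Nr\sqrt\iota+20r+8\sqrt{2rV}$. Since $\sqrt\iota\le4\sqrt\Lambda/k$,
$$V(Y',U')\le\big(\sqrt V+6\sqrt r\big)^2+32\,r\,N\sqrt\Lambda/k .$$
Taking square roots completes the proof. ∎
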